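# AN EXACT EFFICIENCY BOUND FOR LOCALIZING EFFECTS IN COMPLEX 3D OBJECTS

Claude

*Autonomous unpublished manuscript*

*Abstract:* A significance map splits a three-dimensional (3D) object into a part where the mean image is declared to exceed a threshold, a part where it is declared not to, and an undecided zone. We determine the local minimax volume of this zone, including the exact asymptotic constant. The data are Gaussian images with smooth principal components, observed with Gaussian noise on a voxel grid in a Lipschitz domain. The mean lies in a Hölder ball of noninteger order greater than one, near a smooth function that crosses the threshold with nonzero gradient. Sample size and resolution may grow at any relative rate. The volume is the sum of two terms: the value of a Minkowski problem for the law of the images, and an optimal recovery error integrated over the boundary of the effect. The Minkowski problem has an essentially unique solution. For nondegenerate covariances, it spreads the risk of error over that boundary in inverse proportion to the slope of the mean. The bound is attained, to any prescribed relative accuracy, by inverting a confidence corridor that is valid on the whole object. The construction uses the Hölder ball and the noise level, but requires neither the covariance nor the location of the effect. We also obtain the minimax average width of a corridor, and show that the usual standardized corridor can miss the localization bound by an arbitrarily large factor.

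*Key words and phrases:* Excursion sets; Functional data; Gaussian Minkowski problem; Localization; Optimal recovery; Simultaneous confidence corridors.

## 1. Introduction

An imaging study usually ends with a map. Some parts of the organ are marked as affected, others as lying below the threshold of interest, and the remainder is left undecided. Once the probability of a wrong marking is controlled, the value of the map depends on how little it leaves undecided. This article asks how small that remainder can be.

We work with the model of Wang et al. (2025). Each of $n$ objects is measured at $N$ locations of an irregular domain $\Omega\subset\mathbb R^3$:

$$Y_{ij}=\mu(z_j)+\eta_i(z_j)+\sigma(z_j)\varepsilon_{ij},\qquad i=1,\ldots,n,\quad j=1,\ldots,N.\tag{1.1}$$

Here $\mu$ is the mean function, $\eta_i$ is the deviation of the $i$th object, and $\varepsilon_{ij}$ is measurement error. In a paired comparison, $Y_{ij}$ is a difference of two images. A *map* at threshold $c$ is a pair of data-dependent sets $A_-\subset A_+\subset\Omega$. It is *correct* if $A_-\subset\{\mu>c\}\subset A_+$, and its *undecided volume* is $|A_+\setminus A_-|$.

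Wang et al. (2025) obtain a map by inverting a simultaneous confidence corridor (SCC), extending Degras (2011), Cao et al. (2012) and Wang et al. (2020). The half-width of their corridor is a constant multiple of the standard deviation. Inversion gives correct maps at all thresholds at once (Ren et al., 2024). Mammen and Polonik (2013) and Sommerfeld et al. (2018) instead calibrate only along the surface $\{\mu=c\}$. This lowers the critical value, but guarantees only one threshold.

These works establish validity. Optimal rates are known for estimating level sets (Tsybakov, 1997) and for estimating the mean in (1.1) (Cai and Yuan, 2011; Berger et al., 2024). Rates cannot compare the methods above, since in densely observed images all of them leave a volume of order $n^{-1/2}$ undecided. To our knowledge, no exact efficiency bound for such maps has been available.

We prove such a bound for Gaussian data with smooth principal components, a Hölder mean, and a regular level surface $\Gamma=\{\mu_0=c\}$. Locally around $\mu_0$, the smallest undecided volume at confidence level $1-\alpha$ is asymptotically

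$$\frac{2V_\alpha(\nu_\Gamma)}{\sqrt n}+2\int\omega_2\,d\nu_\Gamma,\qquad d\nu_\Gamma=\frac{d(\text{area on }\Gamma)}{|\nabla\mu_0|}.\tag{1.2}$$

The constant $V_\alpha(\nu)$ is the least $\nu$-integral of an envelope that contains $|\eta_1|$ with probability $1-\alpha$. The function $\omega_2$ measures the loss due to noise and voxel size. The lower bound covers all maps, and no relation between $n$ and $N$ is imposed. With known smoothness class and noise level, (1.2) is attained to any prescribed accuracy by inverting an SCC. Validity at all other thresholds therefore costs nothing to first order.

The efficient corridor has a different shape from the usual one. Under a nondegeneracy condition, it is characterized by the requirement that the point where the random field touches it be distributed according to $\nu_\Gamma$. This is a Minkowski problem on an infinite-dimensional Gaussian space, and we prove existence and essential uniqueness for every finite weight measure.

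Several ingredients have precedents. Average width was optimized for regression bands by Naiman (1984), approximately for Brownian motion by Kendall et al. (2007), and for finite-dimensional parameters by Freyberger and Rai (2018). Liebl and Reimherr (2023) proposed spreading the error of a band evenly over an interval as a principle of fairness; see also the recent preprint *Fair confidence bands for rough functional data* (2026). Our Theorem 1 identifies an exact version of that principle with optimality. The finite-dimensional Gaussian Minkowski problem and its variational treatment are due to Huang et al. (2021). The use of optimal recovery for exact uniform-error constants goes back to Korostelev (1993) and Donoho (1994). The measure $\nu_\Gamma$ is familiar from plug-in level set estimation (Mason and Polonik, 2009).

Section 2 gives the assumptions and defines the two terms of (1.2). Section 3 states the efficiency theorems, and Section 4 constructs the efficient corridor. Section 5 contains two examples, and Section 6 discusses the scope of the results. All proofs are in the Supplementary Material that follows.

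## 2. Model Setup and the Two Sources of Uncertainty

### 2.1 Sampling Design and Assumptions

The locations $z_j$ are the points of $\Omega\cap\delta\mathbb Z^3$, so $N\asymp\delta^{-3}$. We let $n\to\infty$ and $\delta=\delta_n\to0$ at an arbitrary rate. The level $\alpha\in(0,1)$ and the law of $\eta_1$ are fixed, and $\|\cdot\|$ is the supremum norm.

Let $s=m+\beta$, where $m\ge1$ is an integer and $0<\beta<1$. For an open set $U$ and $f\in C^m(U)$, put

$$|f|_{s,U}=\max_{|a|=m}\ \sup_{[x,y]\subset U}\frac{|\partial^af(x)-\partial^af(y)|}{|x-y|^\beta}.$$

Only segments inside $U$ enter, so nothing is assumed across a gap in the object.

(A1) $\Omega$ is a bounded Lipschitz domain, and $\mu\in\mathcal F=\{f:|f|_{s,\Omega}\le L\}$ for some $L>0$.

(A2) The $\eta_i$ are i.i.d. centered elements of $C(\bar\Omega)$, and $n^{-1/2}\sum_i\eta_i$ converges weakly in $C(\bar\Omega)$ to a Gaussian field $G$. Its covariance $G_\eta$ satisfies $\sigma_\eta^2(z):=G_\eta(z,z)>0$ on $\bar\Omega$.

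(A3) The $\varepsilon_{ij}$ are i.i.d. standard normal and independent of the $\eta_i$. The function $\sigma$ is continuous and positive on $\bar\Omega$.

(A4) $\eta_i=\sum_k\xi_{ik}\phi_k$, with uniform convergence almost surely, where the $\xi_{ik}$ are i.i.d. standard normal and $|\phi_k|_{s,\Omega}<\infty$ for each $k$.

Assumption (A4) is used only for lower bounds. It holds for a Gaussian field with smooth eigenfunctions. It places no uniform bound on their seminorms, so the sample paths may be rough.

### 2.2 Variation Between Objects: A Minkowski Problem

For a function $w$ on $\bar\Omega$, possibly infinite, write

$$\gamma(w)=P\{|G(z)|\le w(z)\text{ for all }z\in\bar\Omega\}.$$

For a finite nonzero Borel measure $\nu$ on $\bar\Omega$, define

$$V_\alpha(\nu)=\inf\Big\{\int w\,d\nu:\ w\ge0\text{ Borel},\ \gamma(w)\ge1-\alpha\Big\}.\tag{2.1}$$

The characterization of the minimizer uses one further condition, which holds for every strictly positive definite covariance in the integral sense.

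(A5) $\mathrm{Var}(\int G\,d\pi)>0$ for every probability measure $\pi$ on $\bar\Omega$, and $|\mathrm{Corr}\{G(z),G(z')\}|<1$ whenever $z\ne z'$.

**Theorem 1.** *Suppose Assumptions (A1) and (A2) hold.*

*(i) Problem (2.1) has a lower semicontinuous minimizer. Any two minimizers agree $\nu$-almost everywhere, and each satisfies $\gamma(w)=1-\alpha$.*

*(ii) Suppose also that (A5) holds, and let $w$ be lower semicontinuous with $\gamma(w)=1-\alpha$. There is a finite nonzero measure $S_w$ such that*

$$\frac{d}{dx}\gamma(w+xg)\Big|_{x=0}=\int g\,dS_w\qquad\text{for all }g\in C(\bar\Omega).\tag{2.2}$$

*The function $w$ minimizes (2.1) if and only if $S_w$ is proportional to $\nu$.*

**Remark 1.** We call $S_w$ the *contact measure*. By (2.2), it records where widening the corridor gains coverage. Formula (S1.1) below expresses it through the point at which $G$ touches the corridor. It is the Gaussian surface area measure of the convex set $\{f:|f|\le w\}$. Theorem 1 says that, up to a multiple, this measure can be prescribed arbitrarily.

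### 2.3 Measurement Error and Voxel Size

Put $\ell=\log(n\delta^{-3})$ and

$$b=\max\big\{\delta,\ (\delta^3\ell/n)^{1/(2s+3)}\big\},\qquad r=n^{-1/2}+b^s,\qquad t_D=\{2D\log(1/b)\}^{1/2}.$$

Here $b$ is the bandwidth and $r$ is the uniform rate of estimation. The index $D\in\{2,3\}$ is the dimension of the set on which precision is wanted. Define

$$\omega_D(z)=\sup\Big\{f(z):\ |f|_{s,\mathbb R^3}\le L,\ \sum_{y\in\delta\mathbb Z^3}f(y)^2\le\frac{\sigma^2(z)\,t_D^2}{n}\Big\}.\tag{2.3}$$

This is the height of the tallest feature at $z$ that can be mistaken for noise among about $b^{-D}$ locations. Our benchmark is

$$W_n(\nu,D)=2n^{-1/2}V_\alpha(\nu)+2\int\omega_D\,d\nu.\tag{2.4}$$

**Remark 2.** For the measures used below, the second term of (2.4) is of order $b^s$. It is negligible in the *dense regime* $N\gg n^{3/(2s)}\log n$. Whenever $N\gg(n/\log n)^{3/(2s)}$,

$$\omega_D(z)\sim\rho_s\,L^{3/(2s+3)}\Big\{\frac{2D}{2s+3}\cdot\frac{\sigma^2(z)\,\delta^3\ell}{n}\Big\}^{s/(2s+3)},\tag{2.5}$$

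where $\rho_s=\sup\{f(0):|f|_{s,\mathbb R^3}\le1,\int f^2\le1\}$. On coarser grids, (2.3) also reflects the position of $z$ between the grid points.

## 3. Efficient Maps and Simultaneous Confidence Corridors

Procedures may be randomized, and are only required to be jointly measurable in the data and the location. A corridor $[\hat\mu_-,\hat\mu_+]$ is *honest* if

$$\liminf_{n\to\infty}\ \inf_{\mu\in\mathcal F}P_\mu(\hat\mu_-\le\mu\le\hat\mu_+\text{ on }\Omega)\ge1-\alpha.$$

Its map at threshold $c$ is $A_\pm=\{\hat\mu_\pm>c\}$. Whenever the corridor covers $\mu$, this map is correct for every $c$.

### 3.1 The Smallest Undecided Volume

(A6) The function $\mu_0$ is $C^{m+1}$ on a neighborhood of $\bar\Omega$, and $|\mu_0|_{s,\Omega}<L$. Its gradient does not vanish on $\Gamma=\{z\in\bar\Omega:\mu_0(z)=c\}$. The set $\Gamma$ has positive area, and $\Gamma\cap\partial\Omega$ has area zero.

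The effect may thus have several components and may reach the boundary of the object. Let $\nu_\Gamma$ be as in (1.2), and put

$$\mathcal F_n(K)=\{\mu\in\mathcal F:\|\mu-\mu_0\|\le Kr\}.$$

**Theorem 2.** *Suppose Assumptions (A1)–(A3) and (A6) hold. Let $W_n=W_n(\nu_\Gamma,2)$ and $\epsilon\in(0,1)$.*

*(i) If (A4) holds, there is $K<\infty$ such that every sequence of maps satisfies*

$$\limsup_{n\to\infty}\ \inf_{\mu\in\mathcal F_n(K)}P_\mu\big\{A_-\subset\{\mu>c\}\subset A_+,\ |A_+\setminus A_-|\le(1-\epsilon)W_n\big\}<1-\alpha.$$

*This includes maps that use $\mu_0$ and $G_\eta$.*

*(ii) The corridor of Section 4 with $D=2$, which uses neither $\mu_0$ nor $G_\eta$, is honest for every value of its tuning constant $\tau$. For all sufficiently small $\tau$ and every $K$, its map satisfies*

$$\inf_{\mu\in\mathcal F_n(K)}P_\mu\big\{|A_+\setminus A_-|\le(1+\epsilon)W_n\big\}\to1.$$

**Remark 3.** Part (i) asks only for correctness at one threshold and near one mean. Part (ii) delivers correctness at all thresholds and over all of $\mathcal F$, with the same volume. Thus the gain from calibrating on $\Gamma$ alone is fully available to a simultaneous corridor.

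**Remark 4.** The two terms of $W_n$ add, although they come from independent sources. The reason is that the smoothing error can come close to its bound in every small patch of $\Gamma$, including the patch where the average of the $\eta_i$ touches its envelope.

### 3.2 The Smallest Average Width

Wang et al. (2025) assess corridors by their average width. Let $\nu_\Omega$ be the uniform probability measure on $\Omega$, and write $\mathrm{AWD}=\int(\hat\mu_+-\hat\mu_-)\,d\nu_\Omega$.

**Theorem 3.** *Suppose Assumptions (A1)–(A3) hold. Let $W_n=W_n(\nu_\Omega,3)$ and $\epsilon\in(0,1)$.*

*(i) If (A4) holds, every sequence of corridors satisfies*

$$\limsup_{n\to\infty}\ \inf_{\mu\in\mathcal F}P_\mu\big\{\hat\mu_-\le\mu\le\hat\mu_+\text{ on }\Omega,\ \mathrm{AWD}\le(1-\epsilon)W_n\big\}<1-\alpha.$$

*(ii) The corridor of Section 4 with $D=3$ is honest. For all sufficiently small $\tau$, it satisfies $\inf_{\mu\in\mathcal F}P_\mu\{\mathrm{AWD}\le(1+\epsilon)W_n\}\to1$.*

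### 3.3 Comparison with Standardized Procedures

Consider the dense regime, and an estimator that equals the oracle $\mu_0+n^{-1}\sum_i\eta_i$ up to $o_P(n^{-1/2})$ uniformly. A continuous half-width $w/\sqrt n$ then leaves the undecided volume

$$2n^{-1/2}\Big\{\int w\,d\nu_\Gamma+o_P(1)\Big\}.\tag{3.1}$$

Let $q_\alpha(E)$ be the $(1-\alpha)$-quantile of $\sup_E|G|/\sigma_\eta$. The standardized SCC takes $w=q_\alpha(\bar\Omega)\sigma_\eta$. The method of Sommerfeld et al. (2018) takes $w=q_\alpha(\Gamma)\sigma_\eta$.

**Corollary 1.** *Suppose Assumptions (A1), (A2) and (A5) hold.*

*(i) Under (A6), the standardized SCC is inefficient for localization: $V_\alpha(\nu_\Gamma)<q_\alpha(\bar\Omega)\int\sigma_\eta\,d\nu_\Gamma$.*

*(ii) Under (A6), fix $\Gamma$, $G_\eta$ and $\alpha$. Then $V_\alpha(\nu_\Gamma)=q_\alpha(\Gamma)\int\sigma_\eta\,d\nu_\Gamma$ for at most one slope function $|\nabla\mu_0|$ on $\Gamma\cap\Omega$, up to a constant factor.*

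*(iii) Suppose $G$ extends to a Gaussian field with $C^2$ paths near $\bar\Omega$, and $\nabla(G/\sigma_\eta)$ has a nonsingular covariance matrix at some point of $\partial\Omega$. Then the standardized SCC is inefficient for average width: $V_\alpha(\nu_\Omega)<q_\alpha(\bar\Omega)\int\sigma_\eta\,d\nu_\Omega$.*

**Remark 5.** The loss in (iii) comes from the boundary of the object. The standardized corridor puts a positive share of its contact measure on $\partial\Omega$, which has no volume.

## 4. Implementation

The construction uses $\Omega,s,L,\sigma$ and a tuning constant $\tau\in(0,1/4)$. The constants $R_0,C_0,C_1$ depend only on $(\Omega,s,L,\sigma)$ and are fixed in the proofs. Write $t=t_D$ and $\omega=\omega_D$.

Put $\lambda=\log(1/r)$. The first $n_0=\lceil n/\lambda\rceil$ objects form a pilot sample, and the other $n_1=n-n_0$ form the main sample. Note that $n_0\to\infty$ and $n_1/n\to1$.

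### 4.1 The Smoother

Let $\psi_p$ be the trilinear hat functions of the lattice $\tau b\,\mathbb Z^3$, keeping those whose support meets $\Omega$. For each node $p$, choose a ball of radius $R_0b$ inside $\Omega$ and within distance $O(b)$ of $p$. For a data vector $y=(y_j)$, let $\Pi_py$ be the least squares polynomial of degree $m$ on that ball.

Put $R=C_0\tau^{-1/\beta}$, and call $p$ *interior* if $U=B(p,Rb)\subset\Omega$. At an interior node, let the weights $k_p=(k_{pj})_{z_j\in U}$ minimize the convex criterion

$$\sup_{|f|_{s,U}\le L}\Big|f(p)-\sum_jk_jf(z_j)\Big|+\Big\{\frac{\sigma(p)t}{\sqrt n}+\tau b^s\Big(\frac b\delta\Big)^{3/2}\Big\}\Big(\sum_jk_j^2\Big)^{1/2}.\tag{4.1}$$

At such a node, set $\mathcal M_py=\sum_jk_{pj}y_j+\Pi_py-(\Pi_py)(p)$. At the other nodes, set $\mathcal M_py=\Pi_py$. The smoother is $\mathcal M=\sum_p\psi_p\mathcal M_p$.

Applying $\mathcal M$ to the average pilot image gives $\tilde\mu$. Applying it to the average main image gives $\hat\mu$.

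### 4.2 Estimating the Shape of the Corridor

For localization ($D=2$), put $\hat Z=\{z\in\Omega:|\tilde\mu(z)-c|\le\lambda r\}$, and let $\hat\nu$ be Lebesgue measure on $\hat Z$ divided by $2\lambda r$. For average width ($D=3$), put $\hat Z=\Omega$ and $\hat\nu=\nu_\Omega$.

Center the pilot images at their voxelwise mean. Let $\hat\eta_i(z)$ be the average of the $i$th centered image over the grid points within $\delta^{1/2}$ of the grid point nearest to $z$. With independent standard normal multipliers $g_i$, put $G^*=n_0^{-1/2}\sum_{i\le n_0}g_i\hat\eta_i$, and let $P^*$ denote probability given the data.

Fix a triangulation covering $\bar\Omega$ whose tetrahedra have diameter at most $\tau$. Let $\mathcal W_\tau$ be the set of continuous linear splines on it with values in $[0,1/\tau]$. Define

$$\hat w\in\arg\min\Big\{\int w\,d\hat\nu:\ w\in\mathcal W_\tau,\ P^*(|G^*|\le w\text{ on }\Omega)\ge1-\alpha\Big\}.\tag{4.2}$$

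This is a convex program, because Gaussian measures are log-concave. Ties are broken by the smallest coefficient norm. If (4.2) is infeasible, we put $\hat w=\infty$.

### 4.3 Assembling the Corridor

Consider the interior nodes whose hat functions do not vanish identically on $\hat Z$. If there are at most $b^{-D}t^{1/2}$ of them, *select* them all. Otherwise select none. Put $H_p=\omega(p)+C_1\tau b^s$ at selected nodes, and $H_p=C_1b^s$ at all others. The corridor is

$$\hat\mu_\pm=\hat\mu\pm H,\qquad H=n_1^{-1/2}\hat w+\sum_p\psi_pH_p.\tag{4.3}$$

## 5. Examples

**Independent sites.** Let $\nu$ put masses $\nu_1,\ldots,\nu_k$ at points where $G$ has independent values with standard deviations $\sigma_1,\ldots,\sigma_k$. Write $w_i=\sigma_ix_i$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The Lagrange conditions for (2.1) are

$$\frac{\varphi(x_i)}{2\Phi(x_i)-1}\propto\nu_i\sigma_i,\qquad\prod_i\{2\Phi(x_i)-1\}=1-\alpha.$$

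A site of larger weight receives a lower critical value. For localization, the weight is large where the mean crosses the threshold slowly.

**An unbounded loss.** Let $G_\eta(z,z')=\exp(-|z-z'|^2)$ on a large box. Let $\{\mu_0>c\}$ consist of $k$ widely separated unit balls, and take $L$ large enough for (A6). Suppose the slope of $\mu_0$ is $1$ on the first sphere $E$ and $M$ on the others. By the union bound,

$$V_\alpha(\nu_\Gamma)\le4\pi\,q_{\alpha/2}(E)+4\pi(k-1)M^{-1}q_{\alpha/2}(\bar\Omega).$$

Both standardized methods of Section 3.3 have $\int w\,d\nu_\Gamma\ge4\pi q_\alpha(\Gamma)$. As $M\to\infty$, the ratio of their constant to the efficient one is therefore at least $q_\alpha(\Gamma)/q_{\alpha/2}(E)+o(1)$. This lower bound tends to infinity with $k$.

## 6. Conclusions and Discussion

Under Assumptions (A1)–(A4) and (A6), formula (1.2) is the exact first-order limit on how precisely an effect can be localized. It gives a benchmark for any significance map, and it separates the contribution of variation between objects from those of noise and voxel size. A simultaneous corridor can reach this limit, provided that its shape solves the Minkowski problem.

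The results have several restrictions. Attainment assumes a known Hölder ball and Gaussian measurement errors of known variance. How small $\tau$ must be depends on the unknown mean and covariance. Optimality concerns volume bounds that hold with high probability, not expected volume. Assumption (A6) excludes a mean that equals the threshold on a set of positive volume. We have not studied finite-sample performance numerically.

## Supplementary Material

Below, $C$ denotes constants depending only on $(\Omega,s,L,\sigma)$, and $C_\tau$ may also depend on $\tau$. Statements involving $n$ are meant for all large $n$. In Sections S2–S4, $(\nu,D)$ is either $(\nu_\Gamma,2)$ or $(\nu_\Omega,3)$.

We use the following facts about a centered Gaussian element of a separable Banach space (Bogachev, 1998). Its law is log-concave. It has a series expansion in independent standard normal variables that converges almost surely. Every ball centered in its Cameron–Martin space has positive probability. Translating a symmetric convex set does not increase its probability (Anderson's inequality).

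### S1. Proof of Theorem 1

Log-concavity gives $\gamma\{(1-x)w_0+xw_1\}\ge\gamma(w_0)^{1-x}\gamma(w_1)^x$ for $0<x<1$. For $w\ge0$, put

$$w_B(z)=\min\Big[B,\ \inf_y\{w(y)+B|y-z|\}\Big].$$

This function is continuous and at most $w$. If $w$ is lower semicontinuous, then $w_B\uparrow w$ as $B\to\infty$.

**Lemma S1.**

*(i) $\sup_w\{\gamma(w+x)-\gamma(w)\}\to0$ as $x\downarrow0$.*

*(ii) $V_\alpha(\nu)$ is positive, finite and continuous in $\alpha$.*

*(iii) For each $\zeta>0$ there is a continuous $w$ with $\gamma(w)>1-\alpha$ and $\int w\,d\nu<V_\alpha(\nu)+\zeta$.*

*Proof.* (i) Fix $\zeta>0$. We may assume $\gamma(w+x)\ge\zeta$. Since $\min\sigma_\eta>0$, this forces $w+x\ge2a$ everywhere, for some $a=a(\zeta)>0$. For $x<a$, write

$$w=(1-x/a)(w+x)+(x/a)(w+x-a).$$

Then $\gamma(w)\ge\gamma(w+x)\gamma(a)^{x/a}$. As $\gamma(a)>0$, the claim follows.

(ii) Large constants are feasible, and every feasible $w$ is at least $\Phi^{-1}(1-\alpha/2)\sigma_\eta$. By log-concavity, $V_\alpha(\nu)$ is a convex function of $\log(1-\alpha)$, so it is continuous.

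(iii) By (ii), some Borel $w$ satisfies both strict inequalities. If $f$ is continuous and $|f|\le w$, then $w_B\ge|f|_B$, and $|f|_B\to|f|$ uniformly. Hence $\lim_B\gamma(w_B+x)\ge\gamma(w)$ for each $x>0$. Take $x$ small and then $B$ large. ∎

*Existence.* By the theorem of Komlós (1967), a sequence bounded in $L^1(\nu)$ has a subsequence whose Cesàro means converge almost everywhere. Apply this to a minimizing sequence. The means $w^{(k)}$ are feasible by log-concavity. Their limit $w^\infty$ satisfies $\int w^\infty d\nu\le V_\alpha(\nu)$ by Fatou's lemma.

The closed set $\mathcal K=\{f\in C(\bar\Omega):|f|\le w^\infty\ \nu\text{-a.e.}\}$ contains $\limsup_k\{f:|f|\le w^{(k)}\}$. Hence $P(G\in\mathcal K)\ge1-\alpha$, and $w=\sup_{f\in\mathcal K}|f|$ is feasible and lower semicontinuous. The supremum may be taken over a countable dense subset of $\mathcal K$, so $w\le w^\infty$ almost everywhere. Thus $w$ is a minimizer.

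Every minimizer has $\gamma(w)=1-\alpha$. Otherwise Lemma S1(i) would allow a positive constant to be subtracted from it.

*Uniqueness.* Let $w_0$ and $w_1$ be minimizers. Their average $w_{1/2}$ is also a minimizer, so all three have coverage $1-\alpha$. Expand $G$ in standard normal variables $\xi_1,\xi_2,\ldots$, and let $a_i(x)$ be the probability of $\{|G|\le w_i\}$ given $\xi=(\xi_1,\ldots,\xi_\kappa)=x$. Log-concavity of the law of the remainder gives

$$a_{1/2}\{(x+y)/2\}\ge\{a_0(x)a_1(y)\}^{1/2}.$$

We use the Prékopa–Leindler inequality in the manner of Maurey (1991). The standard normal density on $\mathbb R^\kappa$ satisfies $\varphi\{(x+y)/2\}=\{\varphi(x)\varphi(y)\}^{1/2}e^{|x-y|^2/8}$. For bounded 1-Lipschitz $g$ and real $u$, we have $u\{g(x)-g(y)\}/2\le u^2/2+|x-y|^2/8$. The inequality therefore yields

$$E\{a_0(\xi)e^{ug(\xi)}\}\ E\{a_1(\xi)e^{-ug(\xi)}\}\le(1-\alpha)^2e^{u^2}.$$

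Equality holds at $u=0$. Differentiating there gives $E(a_0g)=E(a_1g)$, so $a_0=a_1$ almost everywhere. By martingale convergence, the events $\{|G|\le w_0\}$ and $\{|G|\le w_1\}$ coincide almost surely. Hence $\min(w_0,w_1)$ is feasible, which forces $w_0=w_1$ $\nu$-almost everywhere.

*The contact measure.* Assume (A5). Let $\pi$ minimize $\mathrm{Var}(\int G\,d\pi)$ over probability measures, and let $\xi$ be $\int G\,d\pi$ scaled to unit variance. Perturbing $\pi$ toward a point mass shows that $\phi(z)=\mathrm{Cov}\{G(z),\xi\}$ is strictly positive. Write $G=\xi\phi+G'$, where $G'$ is independent of $\xi$.

Let $w$ be as in part (ii). It is bounded away from zero and is not identically infinite. Put

$$T_+=\min_z\frac{w-G'}{\phi},\qquad T_-=-\min_z\frac{w+G'}{\phi},\qquad\text{so that}\quad\gamma(w)=E\{\Phi(T_+)-\Phi(T_-)\}_+.$$

The first minimum is attained at an almost surely unique point $Z$. Indeed, expand $G'/\phi=\sum_k\xi_k'e_k$. By (A5), the $e_k$ separate points. The minimum is concave in each $\xi_k'$, and hence almost surely differentiable in it. Every minimizer $z$ supplies the supergradient $-e_k(z)$, so all minimizers have the same values of all the $e_k$. By compactness and uniqueness, replacing $w$ by $w+xg$ changes $T_+$ by $xg(Z)/\phi(Z)+o(x)$.

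Next, $P(T_+=T_-)=0$. The difference $T_+-T_-$ is a continuous concave function of $G'$ that is positive at $0$. Let $\mathcal K'$ be the set where it is nonnegative. Its zero set lies in $\mathcal K'\setminus u\mathcal K'$ for all $0<u<1$. The function $u\mapsto\log P(G'\in u\mathcal K')$ is finite and concave on $(0,\infty)$, hence continuous, which proves the claim.

Dominated convergence and the symmetry of $G'$ now give (2.2), with

$$S_w(A)=2E\Big[\frac{\varphi(T_+)}{\phi(Z)}\,1\{T_-<T_+,\ Z\in A\}\Big].\tag{S1.1}$$

This measure is nonzero because $\gamma(w)>0$.

*Characterization.* Suppose $w$ is a minimizer. Then $\int g\,d\nu<0$ implies $\int g\,dS_w\le0$, since otherwise $w+xg$ would be feasible and cheaper for small $x>0$. If $\int g\,d\nu=0$, apply this to $\pm g-\zeta$ and let $\zeta\downarrow0$ to get $\int g\,dS_w=0$. Hence $S_w\propto\nu$.

Conversely, suppose $S_w\propto\nu$, and let $w'$ be continuous and feasible. For $0<x<1$, the function $w+x(w'-w_B)$ is at least $(1-x)w+xw'$, so it is feasible. By (2.2), $\int w_B\,d\nu\le\int w'd\nu$. Let $B\to\infty$ and apply Lemma S1(iii). ∎

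### S2. Optimal Recovery and Level Set Coordinates

**Lemma S2.** *If $C_0$ is large enough, the following hold.*

*(i) We have $\omega\le Cb^s$ and $|\omega(z)-\omega(z')|\le Cb^s\{|z-z'|/b+|\sigma(z)-\sigma(z')|\}$. Moreover $\int\omega\,d\nu\asymp b^s$, and so $W_n\asymp r$.*

*(ii) There are functions $f_y$, indexed measurably by $y\in\bar\Omega$ and supported in $B(y,Rb)$, with $|\partial^af_y|\le Cb^{s-|a|}$ for $|a|\le m$ and*

$$|f_y|_{s,\mathbb R^3}\le(1-\tau)L,\qquad\sum_jf_y(z_j)^2\le(1-\tau)^2\frac{\sigma^2(y)t^2}{n},\qquad f_y(y)\ge\omega(y)-C\tau b^s.$$

*(iii) The minimum of (4.1) is at most $\omega(p)+C\tau b^s$. The minimizing weights satisfy $\sum_jk_{pj}=1$ and $\sum_j|k_{pj}|\le C_\tau$.*

*Proof.* Rescale lengths by $b$ and heights by $b^s$. Put $h=\delta/b\le1$ and $\|f\|_{h,U}^2=h^3\sum_{x\in h\mathbb Z^3\cap U}f(x)^2$. Then $\omega(z)=b^s\rho\{z/b,v(z)\}$, where

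$$\rho(x,v)=\sup\{f(x):|f|_{s,\mathbb R^3}\le L,\ \|f\|_{h,\mathbb R^3}\le v\},\qquad v(z)=\frac{\sigma(z)\,t\,h^{3/2}}{\sqrt n\,b^s}.$$

By the definition of $b$, we have $v^2\le\sigma^2t^2/\ell\le C$. If $h<1$, the first inequality is an equality and $t^2\asymp\ell$, so $v\ge1/C$.

On the unit ball, a polynomial $Q$ of degree $m$ has $|Q|\ge\frac12\max|Q|$ on a sub-ball of fixed radius. Hence, for a large fixed $R_0$, we have $\sup_U|Q|\le C\|Q\|_{h,U}$ on every ball $U$ of radius $R_0$. With Taylor's theorem this gives

$$\max_{|a|\le m}\sup_U|\partial^af|\le C(|f|_{s,U}+\|f\|_{h,U}).\tag{S2.1}$$

By covering, the same bound holds on all larger balls. Fix a smooth $\chi$ supported in $B(0,1/4)$ with $0\le\chi\le1=\chi(0)$.

(i) By (S2.1), $\rho$ is bounded and Lipschitz in $x$. It is also Lipschitz in $v$ on the relevant range. To see this, let $f$ be feasible for $v'>v$. If $h<1$, use $(v/v')f$. If $h=1$, subtract $(1-v/v')\sum_{j\in\mathbb Z^3}f(j)\chi(\cdot-j)$ from $f$. This brings the lattice norm down to at most $v$, and changes the values and the seminorm by at most $C(v'-v)$. Then rescale.

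It remains to bound the integral from below. If $h<1$, a fixed multiple of $\chi(\cdot-x)$ is feasible. If $h=1$ and $x$ is at distance at least $u$ from $\mathbb Z^3$, a multiple of $\chi\{(\cdot-x)/u\}$ depending only on $u$ and $L$ is feasible. The excluded points have $\nu$-measure $O(u^D)$, since they lie in $O(\delta^{-D})$ balls of measure $O\{(u\delta)^D\}$. Take $u$ small.

(ii) Suppose $|f|_{s,U}\le L$ and $\|f\|_{h,U}\le C$ on $U=B(x,R)$. Put $\chi_R=\chi\{(\cdot-x)/R\}$. Leibniz's rule and (S2.1) give

$$|\chi_Rf|_{s,\mathbb R^3}\le L+CR^{-\beta}\le(1+\tau)L,\qquad\|\chi_Rf\|_{h,\mathbb R^3}\le\|f\|_{h,U}.\tag{S2.2}$$

Apply this to a function that attains $\rho(x,v)$ to within $\tau$, and multiply by $1-2\tau$. After returning to the original scale, this gives $f_y$. The same function serves for all nearby $y$, so by compactness finitely many suffice for each $n$.

(iii) For a vector $y$ indexed by the lattice points of $U$, put

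$$\Theta(y)=\sup\{f(x):|f|_{s,U}\le L,\ \|f-y\|_{h,U}\le v+\tau\}.$$

By (S2.2) and the Lipschitz property, $\Theta(0)\le\rho(x,v)+C\tau$. The function $\Theta$ is concave and finite near $0$, so it has a supergradient $k$ there. Take $y=f+e$ with $\|e\|_{h,U}\le v+\tau$, and optimize over $e$. This gives

$$f(x)-k\cdot f+(v+\tau)h^{-3/2}|k|\le\Theta(0)\qquad\text{whenever }|f|_{s,U}\le L,$$

which is the stated bound on (4.1). For any weights obeying this bound, constant functions give $\sum_jk_j=1$, and $f=0$ gives $|k|\le Ch^{3/2}/\tau$. The Cauchy–Schwarz inequality then bounds $\sum_j|k_j|$. ∎

The cutoff (S2.2) also applies with the $L^2$ norm. On bounded, uniformly Lipschitz functions supported in a ball of fixed radius, the lattice norm converges uniformly to the $L^2$ norm as $h\to0$. Together with scaling, this proves (2.5).

*Coordinates near $\Gamma$.* Assume (A6). Let $\Psi(y,x)$ be the flow of $\nabla\mu_0/|\nabla\mu_0|^2$ at time $x$, started at a point $y$ of the level surface near $\Gamma$. Then

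$$\mu_0\{\Psi(y,x)\}=c+x,\qquad dz=\{1+o(1)\}\,dx\,d\nu_\Gamma(y)\quad(x\to0),\tag{S2.3}$$

uniformly in $y$. We call the curves $\Psi(y,\cdot)$ fibers.

Let $\Gamma_0\subset\Gamma\cap\Omega$ be compact. As $a\to0$, the set $\{z\in\Omega:|\mu_0(z)-c|\le a\}$ lies on fibers starting within $o(1)$ of $\Gamma$. Its part outside the fibers over $\Gamma_0$ therefore has volume at most

$$2a\{\nu_\Gamma(\Gamma\setminus\Gamma_0)+o(1)\}.\tag{S2.4}$$

By (A6), $\nu_\Gamma(\Gamma\setminus\Gamma_0)$ can be made arbitrarily small. Finally, Taylor's theorem on balls of radius $r^{1/s}$ shows that, uniformly over $\mathcal F_n(K)$,

$$|\nabla(\mu-\mu_0)|=O(r^{1-1/s})=o(1)\quad\text{near }\Gamma_0.\tag{S2.5}$$

### S3. Proofs of the Lower Bounds

When $D=3$, put $\mu_0=0$.

**Proposition S1.** *Assume (A1)–(A4), and also (A6) if $D=2$. For each $\epsilon\in(0,1)$ there are $K<\infty$ and a compact set $E_0\subset\Omega$, contained in $\Gamma$ if $D=2$, such that all data-dependent functions $u_-,u_+$ satisfy*

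$$\limsup_n\inf_{\mu\in\mathcal F_n(K)}P_\mu\Big\{u_-\le\mu-\mu_0\le u_+\text{ on }E_0,\ \int_{E_0}(u_+-u_-)\,d\nu\le(1-\epsilon)W_n\Big\}<1-\alpha.$$

*Proof.* Call the displayed event $\mathcal E$, and write $V=V_\alpha(\nu)$ and $G=n^{-1/2}\sum_i\eta_i=\sum_k\xi_k\phi_k$.

*Step 1: a finite-dimensional bound.* Choose $\alpha'>\alpha$ with $V_{\alpha'}(\nu)>(1-\epsilon/2)V$. Put

$$\zeta=\min\{(\alpha'-\alpha)/4,\ \epsilon V/(4\nu(\bar\Omega))\},$$

and choose $B$ with $P(\|G\|>B)\le\zeta$. By Lemma S2(i), we can choose $E_0$ so that

$$B\nu(E_0^c)\le\epsilon V/4,\qquad\int_{E_0}\omega\,d\nu\ge(1-\epsilon/2)\int\omega\,d\nu.\tag{S3.1}$$

Partition $E_0$, up to a null set, into $J$ cells $T$ of positive measure. Let $\langle\cdot\rangle_T$ denote the $\nu$-average over $T$, and put $G^\circ=M(1+M^2)^{-1/2}\sum_{k\le\kappa}\xi_k\phi_k$. For small cells and large $\kappa$ and $M$,

$$P\Big(\max_T\sup_{y\in T}|G(y)-\langle G^\circ\rangle_T|>\zeta\Big)\le\zeta.$$

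Suppose the numbers $w_T\ge0$ satisfy $\sum_T\nu(T)w_T\le(1-\epsilon)V$. The function equal to $w_T+\zeta$ on each $T$, and to $B$ elsewhere, has integral less than $V_{\alpha'}(\nu)$. Its coverage is therefore less than $1-\alpha'$. Hence

$$P(|\langle G^\circ\rangle_T|\le w_T\text{ for all }T)\le1-\alpha'+2\zeta.\tag{S3.2}$$

*Step 2: the prior.* Fix a small $\tau$, to be specified in Step 4. Tile $\mathbb R^3$ by cubes of side $Rb/\tau$. Let $E$ consist of the points of $E_0$ at distance at least $2Rb$ from all faces. Averaging over translations of the tiling, we can arrange that $\nu(E_0\setminus E)\le12\tau\nu(E_0)$.

Independently in each cube, place at most one bump $\pm f_y$, with $y$ in that cube and in $E$. For each sign, the prior density of $y$ with respect to $\nu$ is

$$I=e^{(1-\tau)t^2/2}=b^{-D(1-\tau)}.$$

A cube has $\nu$-measure $O(b^D)$, so it contains a bump with probability $o(1)$. Let $f$ be the sum of the bumps. Independently, let $\theta=\sum_{k\le\kappa}\vartheta_k\phi_k$, where the $\vartheta_k$ are i.i.d. $N(0,M^2)$. Put

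$$\mu=\mu_0+n^{-1/2}\theta+f.$$

Distinct supports are at least $2Rb$ apart, and $|\partial^af|\le Cb^\beta$ for $|a|=m$. For large $C_0$ this gives $|f|_{s,\mathbb R^3}\le(1-\tau)L$. The Hölder quotients of $\mu_0$ are $o(1)$ at distances below $\sqrt b$, because $\beta<1$. Those of $f$ are $o(1)$ at distances above $\sqrt b$. Thus

$$|\mu_0+f|_{s,\Omega}\le\max\{|\mu_0|_{s,\Omega},(1-\tau)L\}+o(1).$$

For large $K$, the prior probability of $\mathcal F_n(K)$ is consequently at least $1-\zeta$.

Let $\mathcal G$ be generated by the following quantities:

- the sums $\vartheta_k+\xi_k$ for $k\le\kappa$, and the $\xi_k$ for $k>\kappa$;
- the values $f(z_j)+\sigma(z_j)n^{-1}\sum_i\varepsilon_{ij}$;
- the residual images, and any randomization.

The data are $\mathcal G$-measurable. By normality, the residual images are independent of the prior variables and of the averages. Given $\mathcal G$, therefore, $\theta$ and the contents of the cubes are independent. Moreover, $\theta$ is distributed as a $\mathcal G$-measurable translate of $G^\circ$.

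*Step 3: bumps remain plausible almost everywhere.* The posterior density of the bump $\pm f_y$ is $I\Lambda_\pm(y)/\bar\Lambda$. Here $\Lambda_\pm(y)$ is its likelihood ratio against an empty cube, and $\bar\Lambda$ is the prior average of the likelihood ratio in that cube.

If the cube is empty, then $E\bar\Lambda=1$ and $\log\Lambda_\pm(y)=\pm t_yX-t_y^2/2$. Here $X$ is standard normal, and $t_y\le\{1-\tau+o(1)\}t$ by Lemma S2(ii). With probability $1-o(1)$, uniformly in $y$, the cube is empty, $\bar\Lambda\le t$ and $|X|\le t^{1/2}$. Both posterior densities are then at least

$$\exp\{\tau(1-\tau)t^2/2-o(t^2)\}\ge t.$$

Let $E'\subset E$ be the set where both densities are at least $t$. Fubini's theorem gives $\nu(E\setminus E')=o_P(1)$.

Define

$$F_\pm=\{y\in E:\ \pm[u_\pm(y)-n^{-1/2}\theta(y)]<f_y(y)\}.$$

On $\mathcal E$, no bump of sign $\pm$ is centered in $F_\pm$. Given $\mathcal G$ and $\theta$, this has probability at most $\exp\{-t\,\nu(F_\pm\cap E')\}$ for each sign. Hence, outside an event of probability $o(1)$, $\mathcal E$ implies $\nu(F_\pm)\le\tau/J$.

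*Step 4: conclusion.* On $E\setminus F_+$ we have $u_+\ge n^{-1/2}\theta+\omega-C\tau b^s$. On the rest of $E_0$, the event $\mathcal E$ gives $u_+\ge n^{-1/2}\theta+\omega-Cb^s$. Symmetric bounds hold for $u_-$. Put

$$d_T=\int_T\omega\,d\nu-Cb^s\{\tau\nu(T)+\nu(T\setminus E)+\tau/J\}.$$

Outside an event of probability $o(1)$, $\mathcal E$ implies that for every $T$,

$$\int_Tu_-\,d\nu+d_T\le n^{-1/2}\nu(T)\langle\theta\rangle_T\le\int_Tu_+\,d\nu-d_T.$$

By (S3.1) and Lemma S2(i), we can choose $\tau$ so small that $\sum_Td_T\ge(1-\epsilon)\int\omega\,d\nu$. The averages $\langle\theta\rangle_T$ then lie in $\mathcal G$-measurable intervals whose half-lengths $w_T$ satisfy

$$\sum_T\nu(T)w_T\le\sqrt n\Big\{\frac{(1-\epsilon)W_n}{2}-\sum_Td_T\Big\}\le(1-\epsilon)V.$$

By Anderson's inequality and (S3.2), the probability of $\mathcal E$ under the prior is at most $1-\alpha'+2\zeta+o(1)$. Its infimum over $\mathcal F_n(K)$ is thus at most $1-\alpha'+3\zeta+o(1)$, and $1-\alpha'+3\zeta<1-\alpha$. ∎

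Theorem 3(i) follows by taking $u_\pm=\hat\mu_\pm$.

*Proof of Theorem 2(i).* Take $E_0$ and $K$ from Proposition S1 with $\epsilon/2$ in place of $\epsilon$. For a set $A$ and $y\in E_0$, put

$$u_A(y)=\mathrm{length}\{x\in[-2Kr,2Kr]:\Psi(y,x)\in A\}-2Kr.$$

By (S2.3) and (S2.5), there is a deterministic sequence $r'=o(r)$ such that

$$|u_{\{\mu>c\}}(y)-(\mu-\mu_0)(y)|\le r'\qquad\text{for }y\in E_0,\ \mu\in\mathcal F_n(K).$$

Set $u_\pm=u_{A_\pm}\pm r'$. If the map is correct, then $u_-\le\mu-\mu_0\le u_+$ on $E_0$. By (S2.3),

$$\int_{E_0}(u_+-u_-)\,d\nu_\Gamma\le\{1+o(1)\}|A_+\setminus A_-|+o(r).$$

Since $W_n\asymp r$, the event in Theorem 2(i) implies the event in the proposition. ∎

### S4. Proofs of the Upper Bounds

Bars denote averages over the main sample. Write

$$\hat\mu-\mu=\mathcal M\bar\eta+e,\qquad e=\sum_p\psi_pe_p,\qquad e_p=\mathcal M_p(\mu+\sigma\bar\varepsilon)-\mu.$$

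The bounds in Steps 1 and 2 are uniform over $\mathcal F$.

*Step 1: the smoothing error.* Since $\Omega$ is Lipschitz, the balls in Section 4.1 exist. Also, any two points of $\Omega\cap B(p,Cb)$ can be joined in $\Omega$ by a bounded number of segments of length $O(b)$. Taylor's theorem and the polynomial bound preceding (S2.1) then give

$$|\Pi_p\mu-\mu|+b|\nabla(\Pi_p\mu-\mu)|\le Cb^s\quad\text{on }\Omega\cap B(p,b).$$

In a basis orthonormal for the rescaled lattice norm, the coefficients of $\Pi_p(\sigma\bar\varepsilon)$ are Gaussian with standard deviation at most $Ch^{3/2}n^{-1/2}\le Cb^s/t$. There are at most $C_\tau b^{-3}$ nodes. With probability tending to one, all these coefficients, and all the sums $\sum_jk_{pj}\sigma(z_j)\bar\varepsilon_j$, lie within $2t$ standard deviations of zero. With Lemma S2(iii), this yields for every node

$$|e_p|+b|\nabla e_p|\le Cb^s\quad\text{on }\Omega\cap B(p,b).\tag{S4.1}$$

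The selected nodes depend only on the pilot sample. The probability that the weighted noise exceeds $t$ standard deviations at one of them is at most

$$b^{-D}t^{1/2}\cdot t^{-1}e^{-t^2/2}=t^{-1/2}\to0.$$

Outside this event, $|e_p(p)|$ is at most the minimum of (4.1) at every selected node. Here the term containing $\tau$ in (4.1) absorbs the variation of $\sigma$ and the factor $(n/n_1)^{1/2}$.

The support of $\psi_p$ lies in $B(p,2\tau b)$. Lemma S2(iii) and (S4.1) therefore show that, for large $C_1$ and with probability tending to one,

$$|e|\le\sum_p\psi_pH_p,\qquad|\nabla e|\le C_\tau b^{s-1}.\tag{S4.2}$$

The weights of $\mathcal M$ sum to one, have absolute sum at most $C_\tau$, and have range at most $C_\tau b$. Since $\sqrt{n_1}\bar\eta$ is tight in $C(\bar\Omega)$,

$$\|\mathcal M\bar\eta-\bar\eta\|=o_P(n^{-1/2}).\tag{S4.3}$$

In particular $\|\hat\mu-\mu\|=O_P(r)$. The same bounds for the pilot sample give $\|\tilde\mu-\mu\|=O_P(\lambda^{1/2}r)$.

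*Step 2: honesty.* Let $G^{**}$ be defined like $G^*$, with the centered pilot fields $\eta_i$ in place of $\hat\eta_i$. Under (A2), its conditional law converges weakly in probability to that of $G$. This is the conditional multiplier central limit theorem (van der Vaart and Wellner, 1996, Theorem 2.9.6).

By tightness, local averaging changes $G^{**}$ by $o_P(1)$. Given the multipliers, the noise in $G^*$ consists of at most $N$ Gaussian variables, each with variance at most $C\delta^{3/2}n_0^{-1}\sum_ig_i^2$. Hence $\|G^*-G^{**}\|=o_P(1)$.

Weak convergence is convergence in the Prokhorov metric. Lemma S1(i) and (S4.3) therefore give

$$\sup_{w\in\mathcal W_\tau}|P^*(|G^*|\le w)-\gamma(w)|=o_P(1),\qquad\sup_{w\in\mathcal W_\tau}|P(\sqrt{n_1}|\mathcal M\bar\eta|\le w)-\gamma(w)|\to0.\tag{S4.4}$$

Neither quantity involves $\mu$. Since $\hat w$ is independent of the main sample, we obtain $P(\sqrt{n_1}|\mathcal M\bar\eta|\le\hat w)\ge1-\alpha-o(1)$. Together with (S4.2), this proves honesty.

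*Step 3: the estimated shape.* When $D=2$, we work from now on uniformly over $\mathcal F_n(K)$. Then $\|\tilde\mu-\mu_0\|=o_P(\lambda r)$. So $\hat Z$ lies between the two sets $\{z\in\Omega:|\mu_0-c|\le(1\mp o_P(1))\lambda r\}$. By (S2.3) and (S2.4), $\hat\nu\to\nu$ weakly in probability. When $D=3$, we have $\hat\nu=\nu$. As $\mathcal W_\tau$ is compact, in both cases

$$\sup_{w\in\mathcal W_\tau}\Big|\int w\,d(\hat\nu-\nu)\Big|=o_P(1).$$

By Lemma S1(iii) and interpolation, for small $\tau$ there is $w\in\mathcal W_\tau$ with $\gamma(w)>1-\alpha$ and $\int w\,d\nu<(1+\epsilon/4)V_\alpha(\nu)$. By (S4.4), it is feasible in (4.2) with probability tending to one. Thus $\int\hat w\,d\nu\le(1+\epsilon/4)V_\alpha(\nu)+o_P(1)$.

*Step 4: average width.* If $D=3$, all interior nodes are selected. By Lemma S2(i),

$$H\le n_1^{-1/2}\hat w+\omega+C\tau b^s\tag{S4.5}$$

outside a boundary layer of vanishing volume. Within that layer, the last two terms are replaced by $Cb^s$. Integrating and taking $\tau$ small proves Theorem 3(ii).

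*Step 5: undecided volume.* Let $D=2$, and let $\Gamma_0\subset\Gamma\cap\Omega$ be compact. We claim that, for small $\tau$ not depending on $K$ or $\Gamma_0$,

$$2\int_{\Gamma_0}H\,d\nu_\Gamma\le\{1+\epsilon/2+o_P(1)\}W_n.\tag{S4.6}$$

Passing to subsequences, we may assume that either $b^s=o(n^{-1/2})$ or $r=O(b^s)$. In the first case, $\sum_p\psi_pH_p=o(W_n)$, and Step 3 suffices. In the second, $\lambda r=o(b)$. With probability tending to one, $\hat Z$ then contains $\Gamma_0$ and meets the supports of only $O(b^{-2})$ hat functions. The corresponding interior nodes are selected, so (S4.5) holds on $\Gamma_0$. This proves (S4.6).

Fix $\zeta>0$. For some $K'$, we have $\|\hat\mu-\mu_0\|+\|H\|\le K'r$ with probability at least $1-\zeta$. On this event,

$$A_+\setminus A_-\subset\{|\hat\mu-c|\le H\}\subset\{|\mu_0-c|\le K'r\}.$$

By (S2.4), choose $\Gamma_0$ so that the part of this set outside the fibers over $\Gamma_0$ has volume at most $\epsilon W_n/4$.

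For $y\in\Gamma_0$ and $|x|\le K'r$, both $\hat\mu-\mu_0$ and $H$ vary by $o_P(r)$ along the fiber, uniformly in $y$. Indeed, $\mu-\mu_0$, $e$ and $H$ have gradients $o_P(1)$ by (S2.5), (S4.2) and (4.3). The term $\mathcal M\bar\eta$ is controlled by (S4.3) and tightness. An undecided point $\Psi(y,x)$ therefore satisfies

$$|x+(\hat\mu-\mu_0)(y)|\le H(y)+o_P(r).$$

This confines $x$ to an interval of length $2H(y)+o_P(r)$. By (S2.3) and (S4.6), the undecided volume is at most $\{1+3\epsilon/4+o_P(1)\}W_n$. Since $\zeta$ is arbitrary, Theorem 2(ii) follows. ∎

In the setting of Section 3.3, the same computation gives each fiber the undecided length $2n^{-1/2}\{w(y)+o_P(1)\}$. This proves (3.1).

### S5. Proof of Corollary 1

Let $w=q_\alpha(\bar\Omega)\sigma_\eta$, and write $\varrho(z,y)=\mathrm{Corr}\{G(z),G(y)\}$. By Lemma S1(i), $\gamma(w)=1-\alpha$. In the notation of (S1.1), $\tilde G=T_+\phi+G'$ touches $w$ from below at $Z$.

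Suppose $f$ belongs to the Cameron–Martin space of $G$, satisfies $-w<f\le w$, and touches $w$. If $G=f$, then $\tilde G=f$ and $T_-<T_+$. These quantities depend continuously on $G$. Hence, with positive probability, $T_-<T_+$ and $\tilde G$ is as close to $f$ as we wish. Under the assumptions of (iii), this holds in the $C^1$ norm.

(i) Take $z_0\in\Omega\setminus\Gamma$ and $f=w\,\varrho(\cdot,z_0)$, which is a multiple of $G_\eta(\cdot,z_0)$. By (A5), $f$ touches $w$ only at $z_0$. So $S_w$ charges every neighborhood of $z_0$ and is not proportional to $\nu_\Gamma$. Apply Theorem 1(ii).

(ii) Apply Theorem 1(ii) to the function equal to $q_\alpha(\Gamma)\sigma_\eta$ on $\Gamma$ and to $\infty$ elsewhere. Its contact measure does not depend on the slope of $\mu_0$.

(iii) Let $z_0$ be the given boundary point. The Hessian of $\varrho(\cdot,z_0)$ at $z_0$ is $-\mathrm{Var}\{\nabla(G/\sigma_\eta)(z_0)\}$, which is negative definite. There is thus a closed ball $U$ around $z_0$ on which $\varrho(\cdot,y)$ is positive and strictly concave for all $y$ near $z_0$.

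Choose such a point $y\notin\bar\Omega$. The only critical point of $\varrho(\cdot,y)$ in $U$ is $y$, so its gradient does not vanish on $U\cap\bar\Omega$. Put $f=w\,\varrho(\cdot,y)/\max_{\bar\Omega}\varrho(\cdot,y)$. If $y$ is close enough to $z_0$, then (A5) gives $\sup_{\bar\Omega\setminus U}|f|/w<1$.

When $\tilde G$ is close to $f$ in $C^1$, it can touch $w$ only in $U$. It cannot do so at a point of $\Omega$, since $\nabla(\tilde G/w)$ would vanish there. Therefore $S_w(\partial\Omega)>0=\nu_\Omega(\partial\Omega)$, and Theorem 1(ii) completes the proof. ∎

## References

Berger, M., Hermann, P., and Holzmann, H. (2024), "From dense to sparse design: Optimal rates under the supremum norm for estimating the mean function in functional data analysis," *arXiv preprint arXiv:2306.04550*.

Bogachev, V. I. (1998), *Gaussian Measures*, American Mathematical Society.

Cai, T. T. and Yuan, M. (2011), "Optimal estimation of the mean function based on discretely sampled functional data: Phase transition," *The Annals of Statistics*, 39, 2330–2355.

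Cao, G., Yang, L., and Todem, D. (2012), "Simultaneous inference for the mean function based on dense functional data," *Journal of Nonparametric Statistics*, 24, 359–377.

Degras, D. A. (2011), "Simultaneous confidence bands for nonparametric regression with functional data," *Statistica Sinica*, 21, 1735–1765.

Donoho, D. L. (1994), "Asymptotic minimax risk for sup-norm loss: Solution via optimal recovery," *Probability Theory and Related Fields*, 99, 145–170.

"Fair confidence bands for rough functional data" (2026), *arXiv preprint arXiv:2612.14908*.

Freyberger, J. and Rai, Y. (2018), "Uniform confidence bands: Characterization and optimality," *Journal of Econometrics*, 204, 119–130.

Huang, Y., Xi, D., and Zhao, Y. (2021), "The Minkowski problem in Gaussian probability space," *Advances in Mathematics*, 385, 107769.

Kendall, W. S., Marin, J.-M., and Robert, C. P. (2007), "Confidence bands for Brownian motion and applications to Monte Carlo simulation," *Statistics and Computing*, 17, 1–10.

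Komlós, J. (1967), "A generalization of a problem of Steinhaus," *Acta Mathematica Academiae Scientiarum Hungaricae*, 18, 217–229.

Korostelev, A. P. (1993), "An asymptotically minimax regression estimator in the uniform norm up to exact constant," *Theory of Probability and Its Applications*, 38, 737–743.

Liebl, D. and Reimherr, M. (2023), "Fast and fair simultaneous confidence bands for functional parameters," *Journal of the Royal Statistical Society: Series B*, 85, 842–868.

Mammen, E. and Polonik, W. (2013), "Confidence regions for level sets," *Journal of Multivariate Analysis*, 122, 202–214.

Mason, D. M. and Polonik, W. (2009), "Asymptotic normality of plug-in level set estimates," *The Annals of Applied Probability*, 19, 1108–1142.

Maurey, B. (1991), "Some deviation inequalities," *Geometric and Functional Analysis*, 1, 188–197.

Naiman, D. Q. (1984), "Average width optimality of simultaneous confidence bounds," *The Annals of Statistics*, 12, 1199–1214.

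Ren, J., Telschow, F. J. E., and Schwartzman, A. (2024), "Inverse set estimation and inversion of simultaneous confidence intervals," *Journal of the Royal Statistical Society: Series C*, 73, 1082–1109.

Sommerfeld, M., Sain, S., and Schwartzman, A. (2018), "Confidence regions for spatial excursion sets from repeated random field observations, with an application to climate," *Journal of the American Statistical Association*, 113, 1327–1340.

Tsybakov, A. B. (1997), "On nonparametric estimation of density level sets," *The Annals of Statistics*, 25, 948–969.

van der Vaart, A. W. and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, Springer.

Wang, Y., Wang, G., Klinedinst, B., Willette, A., and Wang, L. (2025), "Statistical inference for mean functions of complex 3D objects," *Statistica Sinica*, doi:10.5705/ss.202023.0071.

Wang, Y., Wang, G., Wang, L., and Ogden, R. T. (2020), "Simultaneous confidence corridors for mean functions in functional data analysis of imaging data," *Biometrics*, 76, 427–437.
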